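# Information Aggregation with Automated Market Makers and Unobservable Priors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a bounded-loss, cost function based market maker for a binary event, facing an infinite sequence of risk-averse Bayesian traders with a common utility function and a common finite budget. Each trades once, has a private signal and an unobservable prior, and may see nothing of the past except the current price. Prior log-odds are independent draws from a log-concave distribution with regular and sufficiently light tails. We show that information aggregation depends on the depth of the market at extreme prices, measured in securities per unit of log-odds. If depth diverges as the price approaches 0 and 1, as it does for the constant product market maker, then the price converges to the truth almost surely, with finite expected cumulative error. This holds for every informative signal distribution, whatever else traders observe about the past. If depth is bounded, as it is for the logarithmic market scoring rule, and traders see a fixed number of recent prices, then for all sufficiently weak bounded signals the price remains almost uninformative forever. Truthful belief announcements with the same limited memory fail in the same way.

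**Keywords** Prediction markets · Automated market makers · Heterogeneous priors · Social learning

## 1 Introduction

A price is useful largely because one can act on it without knowing how it came about (Hayek 1945). Prediction markets rely on this. A participant looks at the quoted probability, combines it with what she knows, and leaves a revised quote for the next participant. The hope is that many small pieces of evidence accumulate in one number.

People also disagree for reasons that have nothing to do with evidence. Sethi and Vaughan (2016) analyze this source of trade, in a model where risk-averse individuals with different priors, finite budgets and no private information face an automated market maker. They close by asking what happens when private information is added and priors cannot be observed. In that case belief announcements need not aggregate information (Sethi and Yildiz 2012), and they ask whether the same is true of trades.

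Part of the answer is immediate. With independent priors and conditionally independent signals, an order reflects a trader's prior and signal only through her posterior, so the two cannot be told apart. The substantive question is whether this contamination washes out of the price as traders accumulate. To address it we keep the market maker and budget constraints of Sethi and Vaughan, but let an infinite sequence of Bayesian traders arrive, each trading once.

We find that the answer depends on the cost function. Define the *depth* of the market as the number of securities needed, at the margin, to move the log-odds of the price by one unit. Under the regularity conditions of Sect. 2 on utility and priors, we prove two results.

First, if depth diverges as the price approaches 0 and 1, then the price converges to the true state almost surely, and its expected errors have a finite sum. Signals may be bounded and arbitrarily weak, and traders need see only the current price. The constant product market maker has this property. Hence one bounded-loss mechanism, chosen with no knowledge of the population, works in all of these environments.

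Second, if depth is bounded and traders see a fixed number of recent prices, then aggregation fails for all sufficiently weak bounded signals. The distribution of the price is nearly the same in the two states at every date. The logarithmic market scoring rule (LMSR) has constant depth, so no value of its liquidity parameter protects against this. Truthful announcements behave like a market of depth zero, and fail as well. Trades can therefore succeed where announcements do not, but the standard market maker does not ensure that they will.

The intuition is a comparison of two rates. Each security sold by the market maker adds something to the evidence that observers infer from its position, and also adds something to the quoted log-odds. If the quote rises faster than the evidence, newcomers attribute an extreme price mostly to a run of extreme priors. They trade it back, and in doing so erase what was learned. If the evidence rises faster, they push the price further. Since budgets are finite, a large position takes many trades to build, and the comparison is settled at extreme prices.

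Three strands of literature are related. The first has heterogeneous priors but no inference from prices. It includes Sethi and Vaughan (2016), the extension to many securities by Yu et al. (2022), the link to opinion pools in Chakraborty and Das (2015), and the comparison of cost functions in Dudík et al. (2017). The second has private information, a common prior and a public history. Ostrovsky (2012) and Iyer et al. (2014) give conditions for aggregation by finitely many strategic traders, who are risk neutral in the former paper and risk averse in the latter. Their results do not single out the behavior of the cost function at extreme prices.

The closest work is on social learning. Private preferences can help learning when the whole history is observed (Goeree et al. 2006). With limited observation, learning is usually established through an improvement principle, by which each agent does at least as well as one she observes (Banerjee and Fudenberg 2004; Acemoglu et al. 2011). Lobel and Sadler (2016) show that diverse preferences can defeat this principle, and learning, in sparse networks with binary actions. Our negative result is a counterpart of theirs for a continuum of actions. Our positive result restores an approximate improvement principle by measuring progress with a specially constructed score, which is no trader's payoff. The construction uses the representation of scoring rules as mixtures of threshold decisions (Schervish 1989). The negative result uses standard drift and minorization arguments (Meyn and Tweedie 2009), within an induction that controls equilibrium beliefs.

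## 2 The Model

The state is $\omega\in\{0,1\}$, and a security pays $\omega$. Let $q_t$ be the net quantity sold by the market maker after $t$ trades, with $q_0=0$. Moving this quantity from $q$ to $c$ costs $C(c)-C(q)$, and the price is $\pi_t=C'(q_t)$.

**Assumption 1** $C$ is twice continuously differentiable, $C''>0$, and $C'$ maps $\mathbb R$ onto $(0,1)$. The market maker's loss is bounded: $\int_0^\infty(1-C')$ and $\int_{-\infty}^0C'$ are finite.

The log-odds of the price and the depth of the market are
$$\ell(q)=\log\frac{C'(q)}{1-C'(q)},\qquad b(q)=\frac1{\ell'(q)}.$$

Trader $t=1,2,\dots$ trades in period $t$ only. She has cash $y>0$, must keep her wealth non-negative in both states, and maximizes expected utility.

**Assumption 2** The utility function $u$ is twice continuously differentiable on $(0,\infty)$, with $u'>0$ and $\underline\rho\le-wu''(w)/u'(w)\le\bar\rho$ for some positive constants $\underline\rho,\bar\rho$.

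Let $a_t$ be the log-odds of trader $t$'s prior belief that $\omega=1$. It is known only to her. All traders agree on the distributions $\mathbb P_0,\mathbb P_1$ that govern priors and signals in the two states.

**Assumption 3** The $a_t$ are independent, with the same positive log-concave density $f$ in both states, and $\mathbb Ee^{\lambda|a_t|}<\infty$ for some $\lambda>\max\{1,1/\underline\rho\}$. For some $k\ge1$, the ratio $-\log f(a)/|a|^k$ is bounded away from zero and infinity for large $|a|$.

This allows normal log-odds with any mean and variance. It also allows Beta distributed priors with both parameters above $\max\{1,1/\underline\rho\}$. The condition involving $k$ is needed only for the negative result. We write $F$ for the distribution function and $\bar F=1-F$.

**Assumption 4** Given $\omega$, private signals are independent and identically distributed, and independent of the priors. The log-likelihood ratio $s_t$ of trader $t$'s signal is finite and not almost surely zero.

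Since $\mathbb E_0e^{s_t}=1$, the variable $s_t$ is not constant. Hence there are $\delta\in(0,1)$ and $p>0$ with
$$\mathbb P_\omega(|s_t-z|\ge\delta)\ge p\quad\text{for all }z\in\mathbb R\text{ and both }\omega.\tag{1}$$

Trader $t$ knows $t$ and receives an observation $O_t$. This may be any function of earlier priors, earlier signals and independent noise, provided that it reveals the current price $\pi_{t-1}$. We call $(O_t)$ the *observation structure*. Traders have *memory $m\ge0$* if $O_t$ consists of the current price and the $m$ prices before it.

Let $L_t$ be the log-likelihood ratio of $O_t$, given the behavior of earlier traders. Trader $t$'s evidence and her posterior log-odds are
$$X_t=L_t+s_t,\qquad \xi_t=a_t+X_t.$$
For every bounded function $Y$ of $(O_t,s_t,a_t)$,
$$\mathbb E_1Y=\mathbb E_0[e^{X_t}Y].\tag{2}$$

A trade from $q$ to $c$ has net gains $g_0=C(q)-C(c)$ and $g_1=c-q+g_0$ in the two states. Let $v=-\log u'$ and define
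$$\Theta(q,c)=\ell(c)+v(y+g_1)-v(y+g_0)\tag{3}$$
on the interval of $c$ where both wealth levels are positive. Set $\Theta=+\infty$ above this interval and $\Theta=-\infty$ below it.

**Lemma 1** *On this interval $\Theta(q,\cdot)$ increases strictly and continuously from $-\infty$ to $+\infty$. Trader $t$'s unique optimal choice satisfies $\Theta(q_{t-1},q_t)=\xi_t$.*

Equilibrium behavior is therefore determined recursively. Because nobody trades twice, no assumption of myopia is involved. Proofs are collected in the Appendix.

## 3 Examples

**Example 1** The LMSR (Hanson 2003) has $C(q)=b\log(1+e^{q/b})$. Its depth is the constant $b$.

**Example 2** The constant product market maker has $C(q)=\frac12\big(q+\sqrt{q^2+4y_0^2}\big)$. It keeps the product of its reserves in the two states equal to $y_0^2$, and is the log utility market maker of Chen and Pennock (2007) with a uniform prior. Its worst-case loss is $y_0$. Its depth $\frac12\sqrt{q^2+4y_0^2}$ diverges in both directions.

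With a common prior, the difference between these two does not matter for learning. The following benchmark rests on the familiar observation that traders' expected profits cannot add up to more than the market maker's loss.

**Proposition 1** *Replace Assumption 3 by a common full-support prior. Then $\pi_t\to\omega$ almost surely, for every cost function satisfying Assumption 1 and every observation structure.*

With heterogeneous priors, depth does matter. This can be seen exactly in a case just outside our model.

**Proposition 2** *Let traders have utility $-e^{-w/\tau}$, no budget constraint and memory $0$, and let them face the LMSR. Let $a_t$ be normal with mean zero and variance $\sigma_a^2$, and let $s_t$ be normal with mean $(\omega-\frac12)\sigma_s^2$ and variance $\sigma_s^2>0$. Then $\pi_t\to\omega$ in probability if and only if*
$$b\ \ge\ \frac\tau2\Big(\frac{\sigma_a^2}{\sigma_s^2}-1\Big).$$

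The required depth grows with the ratio of differences in opinion to differences in information. Finite budgets and general cost functions destroy the normality on which this calculation depends. From now on Assumptions 1–4 are in force, and we argue without computing $L_t$.

## 4 Trading at Extreme Prices

To study high prices, we index the market state by $x=C(q)$, and write $\ell$ and $\Theta$ as functions of this index. A trade from $x$ to $c$ has $g_0=x-c$ and $g_1=\int_x^ce^{-\ell}$. Thus no trade raises $x$ by $y$ or more, and
$$\Theta(x,c)=\ell(c)+\phi(c-x)+v(y+g_1)-v(y),\qquad \phi(r)=v(y)-v(y-r).\tag{4}$$
Bounded loss gives $\int^\infty e^{-\ell(c)}dc<\infty$. Also $d\ell/dx=1/(b\pi)$, where $\pi$ is the price.

Where the market is deep and the price is near 1, a trader whose evidence exceeds the quoted log-odds by $z$ spends approximately $\phi^{-1}(a_t+z)$. For $\beta\ge0$, we measure her expected purchases and sales, with exponential weights, by
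$$U_\beta(z)=\int_0^ye^{\beta r}\bar F(\phi(r)-z)\,dr,\qquad V_\beta(z)=\int_{-\infty}^0e^{\beta r}F(\phi(r)-z)\,dr.$$
Let $V^H_\beta$ be the second integral restricted to $[-H,0]$.

**Lemma 2** *There is a unique $d(\beta)$ at which $U_\beta$ and $V_\beta$ take a common value $N(\beta)$. The function $d$ is continuous and strictly decreasing. There are constants $K_0<\infty$ and $\kappa\in(0,1]$ such that, for all $\beta\ge0$:*

1. *$(1+\beta)N(\beta)\ge1/K_0$ and $V_\beta(d(\beta)-1)\le K_0N(\beta)$.*
2. *$U_\beta(z+\delta/2)\ge(1+\kappa)U_\beta(z)$ for all $z\le d(0)$.*
3. *$V^H_\beta(d(\beta))/N(\beta)\to1$ as $H\to\infty$, uniformly in $\beta$.*

So weighted demand has the sign of $z-d(\beta)$, and it responds to evidence at a proportional rate that does not vanish as $\beta$ grows. This uniformity will allow us to place no restriction on depth at moderate prices.

## 5 Convergence

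We now build a score that traders tend to improve, despite their disagreement. Take parameters $\eta\in(0,\delta/4]$ and $H\ge\max\{y,\lambda\}$, and suppose that $\liminf_{q\to\infty}b(q)>4H/\eta$. Call $Q$ *admissible* if $d\ell/dx\le\eta/(2H)$ on $[Q,\infty)$ and, for all $x\ge Q+H$,
$$\Theta(x,x+r)-\ell(x)-\phi(r)\in\begin{cases}[0,\eta]&\text{if }0\le r<y,\\ [-\eta,0]&\text{if }-H\le r\le0.\end{cases}\tag{5}$$
By (4), every large $Q$ is admissible, since $|g_1|\le He^{-\ell(Q)}$ for these trades.

Given an admissible $Q$ and $\beta_0>1$, define a non-increasing function $\beta(\cdot)$ on $[Q,\infty)$ by letting $d(\beta(x))$ rise linearly from $d(\beta_0)$ to $d(0)$ and then stay there. Choose the slope to be at most $\eta/(2H)$, and so small that $\beta$ changes by at most $\eta/H$ on any interval of length $H$. This is possible because $d^{-1}$ is uniformly continuous on $[d(\beta_0),d(0)]$. Define a weight and a threshold by
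$$\alpha(x)=\exp\int_Q^x\beta,\qquad\theta(x)=\ell(x)+d(\beta(x))-\eta.$$
Both are non-decreasing, $\alpha$ is bounded, and $\theta$ has Lipschitz constant $\eta/H$. With $x_t=C(q_t)$, the expected penalty
$$\Phi_t=\mathbb E_0\int_Q^{\max\{x_t,Q\}}\alpha(c)\,dc+\mathbb E_1\int_{\max\{x_t,Q\}}^\infty\alpha(c)e^{-\theta(c)}dc$$
is finite and non-negative. By (2) and Lemma 1, $\Phi_{t-1}-\Phi_t=\mathbb E_0G(x_{t-1},X_t)$, where
$$G(x,X)=\int_Q^\infty\alpha(c)\big(e^{X-\theta(c)}-1\big)\Big[\mathbf 1_{c>x}\bar F(\Theta(x,c)-X)-\mathbf 1_{c<x}F(\Theta(x,c)-X)\Big]dc.$$

The central step is that a trader who arrives well above $Q$ lowers the penalty on average, whatever she infers from the past. Her weighted demand and the factor $e^{X-\theta}-1$ change sign at almost the same value of $X$. By (1), her signal keeps $X$ away from that value with probability at least $p$.

**Lemma 3** *There are $\eta$, $H$ and $\gamma>0$, depending only on $y$, $u$, $f$ and the signal distribution, such that for every admissible $Q$, every $\beta_0>1$, every $x\ge Q+H$ and every $L\in\mathbb R$,*
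$$\mathbb E_0\,G(x,L+s_t)\ \ge\ \gamma\,\frac{\alpha(x)}{1+\beta(x)}\big(1+e^{L-\theta(x)}\big).$$

Fix these values of $\eta$ and $H$. Trades that start near $Q$ may raise the penalty. But if $\beta_0$ is large, they carry little weight compared with trades that start slightly higher. Put
$$I=[Q-y,\,Q+H],\qquad Q'=Q+H+y+1,\qquad J=(Q',\,Q'+y].$$

**Lemma 4** *For every admissible $Q$ and every $\varepsilon>0$, there are $\gamma'>0$ and $K'<\infty$ such that, for every $T$ and every observation structure,*
$$\sum_{t<T}\Big(\mathbb P_1(x_t\in J)+\gamma'\,\mathbb P_0(x_t>Q')+\gamma'\,\mathbb E_1\big[e^{-\ell(x_t)}\mathbf 1_{x_t>Q'}\big]\Big)\le K'+\varepsilon\sum_{t<T}(\mathbb P_0+\mathbb P_1)(x_t\in I).$$

An analogous inequality holds at low prices. A market that lingered at moderate prices would make a proportionate number of visits to $J$ in state 1, or to its mirror image in state 0. Since $\varepsilon$ is arbitrary, this is impossible, and we obtain the main result.

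**Theorem 1** *Under Assumptions 1–4 there is $b^*<\infty$, depending only on $y$, $u$, $f$ and the signal distribution, with the following property. If $\liminf_{|q|\to\infty}b(q)>b^*$, then*
$$\sum_{t=0}^\infty\mathbb E_\omega|\pi_t-\omega|<\infty\qquad\text{for both }\omega,$$
*with a bound that is uniform over observation structures. In particular, $\pi_t\to\omega$ almost surely.*

## 6 Failure of Aggregation

Now suppose that $b\le\bar b<\infty$, that traders have memory $m$, and that $|s_t|\le S\le1$. In this section we index the market state by its log-odds, and write $\ell_t=\ell(q_t)$. A trade from $l$ to $l'$ has
$$g_0=-\int_l^{l'}\frac{b(r)}{1+e^{-r}}\,dr,\qquad g_1=\int_l^{l'}\frac{b(r)}{1+e^{r}}\,dr.$$
Setting $b\equiv0$ gives $\ell_t=\xi_t$, which describes truthful belief announcements. The arguments below include this case. Constants $K,c,R_0$ depend only on $\bar b,\ell_0,y,u,f$ and $m$.

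**Lemma 5** *There is $\Delta\in(0,1]$ such that all trades with $|l'-l|\le\Delta$ are feasible and satisfy $|\Theta(l,l')-l'|\le K$. Whenever $\Theta=\Theta(l,l')$ is finite,*
$$1\le\frac{\partial\Theta}{\partial l'}\le Ke^{\lambda|\Theta-l'|},\qquad |l'|\le|\Theta|+\frac{|l|}4+K.$$

The last inequality shows what goes wrong. One trader with moderate beliefs undoes most of an extreme quote, however many trades it took to build.

By Lemma 1, the prices $\pi_{t-m},\dots,\pi_t$ carry the same information as
$$Z_t=(\ell_{t-m},\xi_{t-m+1},\dots,\xi_t)\in\mathbb R^{m+1},$$
where $\ell_j=\xi_j=\ell_0$ for $j\le0$. Let $\Lambda_t$ be the log-likelihood ratio of $Z_t$, so that $L_{t+1}=\Lambda_t(Z_t)$. In each state $(Z_t)$ is a Markov chain, in which $\xi_{t+1}$ has conditional density $\mathbb E_\omega f(\,\cdot-\Lambda_t(z)-s_{t+1})$ given $Z_t=z$. The ratio of the two transition laws therefore lies in $[e^{-S},e^S]$.

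Let $\|\cdot\|$ be the maximum norm, and put $\vartheta=2^{-1/(m+1)}$ and $\epsilon_0=(1-\vartheta)/4$. We aim to show that traders always discount what they see, in the sense that
$$|\Lambda_j(z)|\le1+\epsilon_0\|z\|\quad\text{for all }z.\tag{6}$$
The next result describes prices for as long as this has been so. Let $D_j$ be the total variation distance between the laws of $Z_j$ in the two states, and let $W_j=\max_{0\le i\le m}\max\{|\ell_{j-i}|,|\xi_{j-i}|\}$. Note that $W_j\ge\|Z_j\|$.

**Lemma 6** *Suppose that (6) holds for all $j<t$. Then the following hold in both states, for all $R\ge R_0$ and all dates up to $t$.*

1. *$\mathbb E_\omega\exp(2\lambda\epsilon_0W_j)\le K$.*
2. *The probability that $\|Z_j\|>R$ at $n$ given consecutive dates is at most $\exp(-cnR^k)$.*
3. *If $t>m$, the density of $Z_t$ at $z$, given $Z_{t-m-1}=z'$, is at most $K\exp(\lambda\|z\|+\lambda\epsilon_0\|z'\|)$.*
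4. *There is an integer $n_R\in(m,KR]$ such that the density of $Z_{j+n_R}$ at $z$, given $Z_j=z'$, is at least $\exp(-KR^{k+1})$ whenever $\|z\|,\|z'\|\le R$.*
5. *$D_j\le K/R+S\exp(KR^{k+1})$.*

Parts 2 and 4 imply that an observation of size $R$ was probably reached from one of size at most $R/2$ within a number of trades proportional to $R$. Each of these trades contributes at most $S$ to the evidence. When $S$ is small, the discounting is thus justified at the next date as well.

**Lemma 7** *There is $S_0>0$, depending only on $\bar b,\ell_0,y,u,f$ and $m$, such that if $S\le S_0$ then (6) holds for all $j$.*

**Theorem 2** *Under Assumptions 1–4, let depth be bounded and let traders have any fixed memory $m$. There is $K<\infty$ such that for every $\varepsilon>0$ there is $S>0$ with the following property. If $|s_t|\le S$ almost surely, then at every date $t$:*

1. *$\mathbb E_\omega|\ell_t|\le K$ for both $\omega$.*
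2. *The laws of $(\pi_{t-m},\dots,\pi_t)$ in the two states are within $\varepsilon$ in total variation.*

*In particular, in neither state does the price converge to the truth in probability. The same holds if agents announce their posteriors truthfully and see the last $m+1$ announcements.*

The information is not absent from the market. An outsider with the whole price path could recover every $a_t+s_t$, and would learn $\omega$ by the law of large numbers. It simply never accumulates in the price.

## 7 Choice of Cost Function

Fix $y$, $u$ and $f$ satisfying Assumptions 2 and 3. Say that $C$ *aggregates robustly* if $\pi_t\to\omega$ almost surely for every signal distribution satisfying Assumption 4 and every observation structure. The two theorems give a characterization.

**Corollary 1** *Let $C$ satisfy Assumption 1, and let its depth have a limit in $[0,\infty]$ as $|q|\to\infty$. Then $C$ aggregates robustly if and only if this limit is infinite.*

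The criterion does not involve $y$, $u$ or $f$. The constant product market maker meets it with any subsidy, however small. The LMSR fails it with any subsidy, however large, although by Theorem 1 a large enough subsidy suffices for a *given* environment. The defect can be repaired cheaply.

**Corollary 2** *For every $b>0$ and $\varepsilon\in(0,\frac12)$, there is a cost function that aggregates robustly, agrees with the LMSR of depth $b$ at all prices in $[\varepsilon,1-\varepsilon]$, and has a worst-case loss that is larger by at most $\varepsilon$.*

## 8 Conclusions

When priors are heterogeneous and unobservable, a cost function does more than set the subsidy and the cost of trading. It determines whether the price can retain what earlier traders knew. In the environment studied here, divergent depth at extreme prices is sufficient for this. Bounded depth is not, once signals are weak and memory is limited.

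The results are asymptotic. The bound in Theorem 1 is not explicit, and a market repaired only at very extreme prices may take a very long time to learn. We have also not classified cost functions whose depth is unbounded without diverging in both directions. Finally, our traders act once. Allowing them to return, as in Sethi and Vaughan (2016), would add the portfolio rebalancing and strategic delay from which we have abstracted.

## Appendix

Assumption 2 says that $\underline\rho/w\le v'(w)\le\bar\rho/w$. Hence
$$\underline\rho\log(w'/w)\le v(w')-v(w)\le\bar\rho\log(w'/w)\quad\text{for }w'\ge w>0.\tag{7}$$

**Proof of Lemma 1** As $c$ increases, $g_1$ increases and $g_0$ decreases. Moreover $g_0\to-\infty$ as $c\to\infty$, and $g_1\to-\infty$ as $c\to-\infty$. So the feasible interval is bounded, and one wealth level vanishes at each end. By (7), $v(0+)=-\infty$, which gives the first claim. Since $\partial_cg_1=1-C'(c)$ and $\partial_cg_0=-C'(c)$, the derivative of expected utility in $c$ has the sign of $\xi_t-\Theta(q,c)$. □

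**Proof of Proposition 1** Take expectations under the common prior. Each trader's conditional expected utility gain is non-negative, and by concavity it is at most $u'(y)$ times her conditional expected profit. Total profit is bounded above, so the expected utility gains have a finite sum.

On a compact set of market states, the gain is bounded away from zero when $|\xi_t-\ell(q_{t-1})|\ge\delta$. By (1) this event has conditional probability at least $p$. Hence every compact set is almost surely visited only finitely often.

The budget constraint prevents any trade from $q\ge0$ from ending below a fixed level. So $q_t$ tends to $+\infty$ or to $-\infty$. Total profit $\omega q_t-C(q_t)+C(0)$ is bounded above and has non-negative expectation. By Fatou's lemma it tends to $-\infty$ with probability zero, which excludes the wrong limit. □

**Proof of Proposition 2** Put $\chi=\tau/(\tau+b)$, $\sigma^2=\sigma_a^2+\sigma_s^2$ and $e^*=\chi\sigma^2-\sigma_s^2$. The first-order condition gives $\ell_t=(1-\chi)\ell_{t-1}+\chi\xi_t$, as in Chakraborty and Das (2015). By induction $\ell_t$ is normal with mean $(\omega-\frac12)\mu_t$ and variance $\nu_t$, and $L_{t+1}=\mu_t\ell_t/\nu_t$. Here $\mu_1=\chi\sigma_s^2$, $\nu_1=\chi^2\sigma^2$, and
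$$\mu_{t+1}=r_t\mu_t+\chi\sigma_s^2,\qquad\nu_{t+1}=r_t^2\nu_t+\chi^2\sigma^2,\qquad r_t=1-\chi+\chi\mu_t/\nu_t>0.$$
With $e_t=\nu_t-\mu_t$ we have $e_1=\chi e^*$, $r_t=1-\chi e_t/\nu_t$, and
$$e_{t+1}=(1-\chi)r_te_t+\chi e^*,\qquad\nu_{t+1}-\nu_t=\chi(\chi\sigma^2-2e_t)+\chi^2e_t^2/\nu_t.$$
The stated condition is equivalent to $2e^*\le\chi\sigma^2$.

If $e^*\le0$, then $e_t\le0$ and $\nu_t\to\infty$. If $e^*>0$, then $r_t\le1$ and $\chi e^*\le e_t\le e^*$. In that case $2e^*\le\chi\sigma^2$ implies $\nu_{t+1}-\nu_t\ge\chi^4e^{*2}/\nu_t$, so again $\nu_t\to\infty$. In both cases $\mu_t\ge\nu_t-|e^*|$, and the price converges to $\omega$ in probability.

Suppose that $2e^*>\chi\sigma^2$ and that $\nu_t$ is unbounded. Its increments are at most $\chi^2\sigma^2$, so before setting a very high record it has been large for many periods. During these periods $r_t$ is near 1, and so $e_t$ approaches $e^*$. The increment is then negative, which is impossible at a record. Hence $\nu_t$ and $\mu_t\le\nu_t$ are bounded, and $(\ell_t)$ is tight. □

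**Proof of Lemma 2** Let $K_F=\mathbb Ee^{\lambda|a_t|}$. Markov's inequality and (7) give
$$F(z)\le K_Fe^{\lambda z},\qquad e^{\lambda\phi(r)}\le(1+|r|/y)^{-\lambda\underline\rho}\quad(r\le0).\tag{8}$$
Since $\lambda\underline\rho>1$, $V_\beta$ is finite. Both $U$ and $V$ are positive and jointly continuous in $(\beta,z)$. The first increases strictly in both variables and vanishes as $z\to-\infty$. The second decreases strictly in both and vanishes as $z\to\infty$. The claims about $d$ follow.

For part 1,
$$N(\beta)\ge V_\beta(d(0))\ge F(\phi(-1)-d(0))\int_{-1}^0e^{\beta r}dr\ge\frac{F(\phi(-1)-d(0))}{1+\beta}.$$
Also, $V_\beta(d(\beta)-1)$ is at most $1/\beta$ if $\beta\ge1$, and at most $V_0(d(1)-1)$ if $\beta\le1$.

For part 2, log-concavity makes the hazard rate $f/\bar F$ non-decreasing, so it is at least some $h_0>0$ on $[-d(0)-1,\infty)$. For $r\ge0$ and $z\le d(0)$ we have $\phi(r)-z\ge-d(0)$. Raising $z$ by $\delta/2$ therefore multiplies the integrand of $U_\beta$ by at least $e^{h_0\delta/2}$.

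For part 3, the omitted integral is at most $e^{-H}/\beta$ if $\beta\ge1$, and at most $V_0(d(1))-V_0^H(d(1))$ if $\beta\le1$. Now apply part 1. □

**Proof of Lemma 3** We choose $H$ as a function of $\eta$, and fix $\eta$ at the end. Write $\beta=\beta(x)$, $d=d(\beta)$, $N=N(\beta)$ and $\zeta=X-\ell(x)-d$, so that $X-\theta(x)=\zeta+\eta$. Split $G=G_{\rm far}+G_{\rm near}$ according to whether $c<x-H$ or $c\ge x-H$.

*Large sales.* Discarding positive contributions,
$$-G_{\rm far}\le\int_Q^{x-H}\mathbf 1_{X>\theta(c)}\,\alpha(c)e^{X-\theta(c)}F(\Theta(x,c)-X)\,dc.$$
If $\beta\ge1$, use $F\le1$, $\alpha(c)\le\alpha(x)e^{-\beta(x-c)}$ and $\theta(x)-\theta(c)\le(x-c)/2$. These bound the integral by $2\beta^{-1}\alpha(x)e^{\zeta+1-H/2}$.

If $\beta<1$, note that (4) gives $\Theta(x,c)\le\ell(c)+\phi(c-x)$ for $c<x$. Also $e^{X-\theta(c)}\le e^{\lambda(X-\theta(c))}$ when $X>\theta(c)$. By (8), the integrand is at most
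$$K_Fe^{\lambda}\,\alpha(c)e^{-\lambda d(\beta(c))}\,e^{\lambda\phi(c-x)}.$$
Where $\beta(c)\ge1$, the function $\alpha(c)e^{-\lambda d(\beta(c))}$ is non-decreasing, because $\lambda\eta/(2H)\le1$. Where $\beta(c)\le1$, we have $d(\beta(c))\ge d(1)$. So this function is at most $\alpha(x)e^{-\lambda d(1)}$ on $[Q,x]$. The integral is then at most a constant times $\alpha(x)\int_{-\infty}^{-H}e^{\lambda\phi}$.

By (8) and Lemma 2, we can therefore choose $H$, independently of $C$, $Q$, $\beta_0$, $x$ and $X$, so that
$$G_{\rm far}\ge-\eta\,\alpha(x)N(1+e^\zeta),\qquad V^H_\beta(d)\ge e^{-\eta}N.\tag{9}$$

*The remaining trades.* Define
$$\hat U=\int_x^{x+y}\frac{\alpha(c)\bar F(\Theta(x,c)-X)}{\alpha(x)N}\,dc,\qquad\hat V=\int_{x-H}^x\frac{\alpha(c)F(\Theta(x,c)-X)}{\alpha(x)N}\,dc.$$
On the first range $X-\theta(c)\ge\zeta$, and on the second $X-\theta(c)\le\zeta+2\eta$. Thus
$$\frac{G_{\rm near}}{\alpha(x)N}\ \ge\ \Gamma:=(e^\zeta-1)\hat U-(e^{\zeta+2\eta}-1)\hat V.$$
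For $|r|\le H$ we have $e^{\beta r-\eta}\le\alpha(x+r)/\alpha(x)\le e^{\beta r}$. Together with (5), this gives
$$e^{-\eta}U_\beta(d+\zeta-\eta)\le N\hat U\le U_\beta(d+\zeta),\qquad e^{-\eta}V^H_\beta(d+\zeta+\eta)\le N\hat V\le V_\beta(d+\zeta).$$
We apply Lemma 2 and (9) in three cases.

If $\zeta\ge\eta$, then $\hat V\le1$ and $\hat U\ge e^{-\eta}(1+\kappa\mathbf 1_{\zeta\ge\delta})$. Hence
$$\Gamma\ge\tfrac\kappa2(e^\zeta-1)\mathbf 1_{\zeta\ge\delta}-(\eta+e^{2\eta}-1)e^\zeta.$$

If $-2\eta<\zeta<\eta$, then $\hat V\le K_0$, and $\hat U\le1$ whenever $\zeta<0$. Hence
$$\Gamma\ge-2\eta-K_0(e^{3\eta}-1).$$

If $\zeta\le-2\eta$, then $\hat V\ge e^{-2\eta}$ and $\hat U\le1/(1+\kappa\mathbf 1_{\zeta\le-\delta})$. Hence
$$\Gamma\ge\tfrac\kappa2(1-e^\zeta)\mathbf 1_{\zeta\le-\delta}-2\eta.$$

For $|\zeta|\ge\delta$ we have $|e^\zeta-1|\ge\tanh(\delta/2)(1+e^\zeta)$. Put $\gamma_0=\frac\kappa2\tanh(\delta/2)$. Combining the three cases with (9),
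$$G(x,X)\ge\alpha(x)N(1+e^\zeta)\big(\gamma_0\mathbf 1_{|\zeta|\ge\delta}-K_1\eta\big),$$
where $K_1$ depends only on $K_0$.

*Averaging over the signal.* With $X=L+s_t$, write $\zeta=\zeta_0+s_t$, where $\zeta_0=L-\theta(x)-\eta$. Then $\mathbb E_0(1+e^\zeta)=1+e^{\zeta_0}$, and by (1),
$$\mathbb E_0\big[(1+e^\zeta)\mathbf 1_{|\zeta|\ge\delta}\big]=\mathbb P_0(|\zeta|\ge\delta)+e^{\zeta_0}\mathbb P_1(|\zeta|\ge\delta)\ge p(1+e^{\zeta_0}).$$
Choose $\eta\le\min\{\delta/4,\ \gamma_0p/(2K_1)\}$ and use the lower bound on $N$ in Lemma 2. □

**Proof of Lemma 4** For $x<Q-y$ we have $G=0$. For $x\in I$, only $c\in[Q,Q'-1]$ contributes, so
$$|G(x,X)|\le(H+y)\,\alpha(Q'-1)\big(1+e^{X-\theta(Q)}\big).$$
Since $\theta(Q)\le\ell(Q)+d(0)$, equation (2) shows that the contribution of $\{x_t\in I\}$ to $\Phi_t-\Phi_{t+1}$ is at least
$$-K_Q\,\alpha(Q'-1)\,e^{-\theta(Q)}\,(\mathbb P_0+\mathbb P_1)(x_t\in I),\tag{10}$$
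where $K_Q$ does not depend on $\beta_0$.

For the contribution of $\{x_t>Q+H\}$, condition on $O_{t+1}$ and apply Lemma 3 and (2). It is at least
$$\frac{\gamma\,\alpha(Q')}{1+\beta_0}\Big(\mathbb P_0(x_t>Q')+\mathbb E_1\big[e^{-\theta(x_t)}\mathbf 1_{x_t>Q'}\big]\Big).\tag{11}$$
On $J$ we have $\theta\le\theta(Q)+1$. Also $\alpha(Q')\ge e^{\beta_0-1}\alpha(Q'-1)$. Thus half of (11) is at least a multiple of $\mathbb P_1(x_t\in J)$, and the coefficient in (10) is at most a constant times $(1+\beta_0)e^{-\beta_0}$ times this multiple. Fix $\beta_0$ so that the ratio is at most $\varepsilon$.

Because $\theta\le\ell+d(0)$, the other half of (11) dominates a positive multiple of the two remaining terms in the lemma. Sum over $t<T$, and use $\Phi_T\ge0$ and the fact that $\Phi_0$ is a constant. □

**Proof of Theorem 1** Exchanging the states replaces $q,a_t,s_t$ by their negatives and $C(q)$ by $C(-q)+q$. It preserves the assumptions. So Lemma 4 has a mirror image for low prices, with the roles of $\mathbb P_0$ and $\mathbb P_1$ reversed. Let $b^*$ be the larger of the two values of $4H/\eta$.

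Choose admissible levels so large that $I$ corresponds to positive $q$ and its mirror image to negative $q$. Let $\mathcal K$ be the compact interval of market states between $J$ and its mirror image. It contains both $I$ and the mirror image of $I$. Define
$$M_T=\sum_{t<T}(\mathbb P_0+\mathbb P_1)(x_t\in\mathcal K).$$

We claim that $M_T$ is bounded over all $T$ and all observation structures. Otherwise, take a sequence of horizons and structures along which $M=M_T\to\infty$. For fixed $j$ we have $M_{T+j}\le M+2j$. As $\varepsilon$ is arbitrary, Lemma 4 gives
$$\sum_{t<T+j}\mathbb P_1(x_t\in J)=o(M).$$

Let $\mathcal K_j=\{x\in\mathcal K:x\ge\min\mathcal K+jy/2\}$ and $A_j=\sum_{t<T+j}\mathbb P_1(x_t\in\mathcal K_j)$. For some $n$ the set $\mathcal K_n$ is empty, so $A_n=0$.

Fix $R>0$. The function $\Theta(x,x+y/2)$ is bounded on $\mathcal K$, and $f$ is positive. So a trader who arrives in $\mathcal K$ with evidence at least $-R$ spends at least $y/2$ with probability at least some $p_R>0$. Such a trade takes $\mathcal K_j$ into $\mathcal K_{j+1}\cup J$. By (2),
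$$\mathbb P_1(x_t\in\mathcal K,\ X_{t+1}<-R)\le e^{-R}\,\mathbb P_0(x_t\in\mathcal K).$$
It follows that
$$p_R\big(A_j-e^{-R}M_{T+j}\big)\le A_{j+1}+o(M).$$
If $A_{j+1}=o(M)$, then $\limsup A_j/M\le e^{-R}$ for every $R$, and so $A_j=o(M)$. Downward induction yields $\sum_{t<T}\mathbb P_1(x_t\in\mathcal K)=A_0=o(M)$. The mirror argument yields the same for $\mathbb P_0$. These two sums add up to $M$, a contradiction.

The right sides of Lemma 4 and its mirror image are therefore uniformly bounded when $\varepsilon=1$. In state 1, the error $1-\pi_t$ is at most $e^{-\ell(x_t)}$ above $\mathcal K$ and at most 1 elsewhere. Its expected sum is bounded by Lemma 4 above $\mathcal K$, by the claim within $\mathcal K$, and by the mirror image of Lemma 4 below $\mathcal K$. State 0 is symmetric. Finally, a sum with finite expectation is almost surely finite, so $\pi_t\to\omega$. □

**Proof of Lemma 5** Choose $\Delta$ with $\bar b\Delta\le y/2$. If $|l'-l|\le\Delta$, then $|g_0|,|g_1|\le y/2$, which gives the first claim.

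Let $w=\min\{y+g_0,y+g_1\}$. The gains have opposite signs, so (7) gives $|\Theta-l'|\ge\underline\rho\log(y/w)$. Differentiating (3) gives $1\le\partial\Theta/\partial l'\le1+\bar b\bar\rho/w$. The derivative bound follows because $\lambda>1/\underline\rho$.

For the last inequality we may assume, by symmetry and by enlarging $K$, that $l'\ge0$ and $\bar be^{-l'}\le y/2$. If $l'\ge l$, then $\Theta\ge l'$. Otherwise $g_1\ge-y/2$ and $g_0\le\bar bl$, so
$$\Theta\ge l'-\bar\rho\log(2+2\bar bl/y)\ge l'-l/4-K.\qquad\square$$

**Proof of Lemma 6** The value of $K$ may change from line to line, and we take $R_0\ge1$. For $1\le j\le t$, the hypothesis gives $|X_j|\le2+\epsilon_0\|Z_{j-1}\|$. Let $Y_j=\max\{|\ell_j|,|\xi_j|\}$. Since $\epsilon_0\le1/4$, Lemma 5 implies
$$Y_j\le|a_j|+K+\tfrac12W_{j-1}.$$
Put $\Sigma_j=\sum_{i=1}^j\vartheta^{j-i}|a_i|$, with $\Sigma_j=0$ for $j\le0$. Then $\Sigma_j=|a_j|+\vartheta\Sigma_{j-1}$, and $\frac12\Sigma_{j-i}\le\vartheta\Sigma_{j-1}$ for $1\le i\le m+1$. Induction gives $Y_j\le K+\Sigma_j$ with a larger $K$, and hence
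$$W_j\le K+2\Sigma_j.\tag{12}$$

*Part 1.* Jensen's inequality gives $\mathbb Ee^{\lambda(1-\vartheta)\Sigma_j}\le\mathbb Ee^{\lambda|a_1|}$. Now use (12) and $4\epsilon_0=1-\vartheta$.

*Part 2.* For large $R$, the event implies $\Sigma_j\ge R/4$ at each of the $n$ dates. Apply Jensen's inequality to each $\Sigma_j^k$ and add. This gives
$$\sum_iw_i|a_i|^k\ge n\big((1-\vartheta)R/4\big)^k$$
for deterministic weights $w_i\in[0,1]$ with $\sum_iw_i\le n$. By Assumption 3, $B=\mathbb Ee^{c'|a_1|^k}$ is finite for some $c'>0$. Independence and Jensen's inequality give $\mathbb E\exp(c'\sum_iw_i|a_i|^k)\le B^n$. Markov's inequality proves the claim for $R$ large.

*Part 3.* Given $Z_{t-m-1}$ and $X=X_{t-m}$, the density of $\ell_{t-m}$ at $l'$ is $f(\Theta-X)\,\partial\Theta/\partial l'$. By Lemma 5 this is at most
$$Kf(\Theta-X)e^{\lambda|\Theta-X|}\,e^{\lambda|X|+\lambda|l'|}.$$
The functions $f(a)e^{\pm\lambda a}$ are log-concave and integrable, and hence bounded. Each remaining coordinate of $Z_t$ has conditional density at most $\sup f$. The bound on $|X|$ completes the argument.

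*Part 4.* If $\|Z_j\|\le R$, then Lemma 5 gives $|\ell_{j-m}|,\dots,|\ell_j|\le KR$. Write $z=(z_0,\dots,z_m)$. Divide the segment from $\ell_j$ to $z_0$ into $n'$ equal steps of length at most $\Delta/2$, where $1\le n'\le KR$ is chosen independently of $z$ and $z'$.

Consider paths in which $\ell_{j+i}$ is within $\Delta/4$ of the $i$th division point for $i<n'$, in which $\ell_{j+n'}=z_0$, and in which the next $m$ posteriors are $z_1,\dots,z_m$. By Lemma 5, along these paths every $\xi$, every $Z$ and therefore every $X$ has size at most $KR$. Since $\partial\Theta/\partial l'\ge1$, each transition density is at least $\min_{|a|\le KR}f(a)\ge\exp(-KR^k)$. Integrating over the $n'-1$ intervals of length $\Delta/2$ proves the claim, with $n_R=n'+m$.

*Part 5.* Let $\mu^\omega$ be the law of $Z_j$, and $\Pi^\omega$ the transition kernel over the next $n_R$ periods. Write
$$\mu^1\Pi^1-\mu^0\Pi^0=\mu^1(\Pi^1-\Pi^0)+(\mu^1-\mu^0)\Pi^0.$$
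The first term contributes at most $1-e^{-n_RS}\le n_RS$ to the total variation distance. The positive and negative parts of $\mu^1-\mu^0$ each have mass $D_j$. By part 1, each puts at least $D_j-K/R$ on $\{\|z'\|\le R\}$. By part 4, on this set the measures $\Pi^0(z',\cdot)$ dominate a common measure of mass $c_R=\exp(-KR^{k+1})$. Therefore
$$D_{j+n_R}\le(1-c_R)D_j+c_RK/R+n_RS.$$
Since $D_j\le n_RS$ for $j<n_R$, induction gives $D_j\le K/R+n_RS/c_R$. □

**Proof of Lemma 7** We use induction on $t$, starting from $\Lambda_0=0$. It is enough to prove (6) almost everywhere and then choose a version of $\Lambda_t$. The bound on the ratio of transition laws always gives $|\Lambda_t|\le St$.

Suppose that (6) holds before $t$. For $t>m$, let $h^\omega$ be the density of $Z_t$, and let $h^\omega(\cdot\mid z')$ be its density given $Z_{t-m-1}=z'$. Fix $R_1\ge\max\{2R_0,\,4\epsilon_0^{-1}\log2\}$ so large that part 1 of Lemma 6 gives $\mathbb P_\omega(\|Z_j\|\le R_1)\ge\frac12$. By part 4,
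$$h^\omega(z)\ge\tfrac12\exp(-KR^{k+1})\quad\text{if }R\ge R_1,\ \|z\|\le R,\ t\ge n_R.\tag{13}$$

*Large observations.* Let $R=\|z\|\ge R_1$ and $n=\lceil K_2R\rceil$, where $K_2$ is a large constant, so that $n\ge n_R$. Require $S(K_2+m+1)\le\epsilon_0/4$, so that $S(n+m)\le\epsilon_0R/4$. If $t\le n+m$, then (6) holds at $z$.

Otherwise, let $E$ be the event that $\|Z_j\|>R/2$ for all $j$ from $t-m-n$ to $t-m-1$. By the Cauchy–Schwarz inequality and parts 1–3 of Lemma 6, the contribution of $E$ to $h^\omega(z)$ is
$$\mathbb E_\omega\big[\mathbf 1_E\,h^\omega(z\mid Z_{t-m-1})\big]\le K^{3/2}\exp\!\big(\lambda R-\tfrac c2n(R/2)^k\big).$$
By (13), this is at most $\frac12h^\omega(z)$ if $K_2$ is large enough. The choice of $K_2$ does not depend on $R$, $t$ or the signal distribution.

Partition the complement of $E$ according to the last $j$ in that range with $\|Z_j\|\le R/2$. The corresponding event is determined by $(Z_j,\dots,Z_t)$. On it, the log-likelihood ratio of $(Z_j,\dots,Z_t)$ has absolute value at most
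$$|\Lambda_j(Z_j)|+S(t-j)\le1+\tfrac34\epsilon_0R.$$
So the contributions of the complement of $E$ to $h^1(z)$ and $h^0(z)$ differ by a factor of at most $\exp(1+\frac34\epsilon_0R)$. Each is at least half of the corresponding total. Hence
$$|\Lambda_t(z)|\le1+\tfrac34\epsilon_0R+\log2\le1+\epsilon_0R.$$

*Small observations.* Let $\|z\|\le R_1$, and require $Sn_{R_1}\le1$. If $t<n_{R_1}$, then (6) holds at $z$. Otherwise (13) bounds $h^0(z)$ and $h^1(z)$ below by a positive constant.

Let $\mu^\omega$ be the law of $Z_{t-m-1}$. The measure $(\mu^1-\mu^0)^+$ has mass $D_{t-m-1}$ and is dominated by $\mu^1$. By the Cauchy–Schwarz inequality and parts 1 and 3 of Lemma 6,
$$h^1(z)\le e^{(m+1)S}\int h^0(z\mid z')\,\mu^1(dz')\le e^{(m+1)S}\Big(h^0(z)+K^{3/2}e^{\lambda R_1}\sqrt{D_{t-m-1}}\Big).$$
The same holds with the states reversed. By part 5, taking $R$ large and then $S$ small makes $D_{t-m-1}$ as small as we wish, independently of $t$. So $|\Lambda_t(z)|\le1$ for small $S$.

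None of the restrictions on $S$ depends on $t$, and the induction is complete. □

**Proof of Theorem 2** For $S\le S_0$, Lemma 7 shows that Lemma 6 applies at all dates. Its first part bounds $\mathbb E_\omega|\ell_t|$. In its fifth part, take $R$ large and then $S$ small to obtain $\sup_tD_t\le\varepsilon$. Announcements are the case $b\equiv0$. □

**Proof of Corollary 1** An infinite limit exceeds every $b^*$, so Theorem 1 applies. If the limit is finite, then the continuous function $b$ is bounded, and Theorem 2 applies with $m=0$ and a sufficiently weak binary signal. □

**Proof of Corollary 2** Let the depth at log-odds $l$ be $b+\max\{|l|-R,0\}$, with initial price $\frac12$. This defines a cost function that satisfies Assumption 1, agrees with the LMSR for $|l|\le R$, and has divergent depth. Its additional worst-case loss is
$$\int_R^\infty\frac{l-R}{1+e^l}\,dl\le e^{-R}.$$
Take $R$ large and apply Theorem 1. □
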